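\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\x}{\mathsf{x}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Recovery of an SPDE from a single spatial average]{Recovery of the non-linear diffusion coefficient and the solution of a parabolic SPDE from a single spatial average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $u$ solve a one-dimensional parabolic equation driven by $\sigma(u)\dot W$, where $\dot W$ is space-time white noise. We prove that one trajectory of one fixed spatial average of $u$, on an arbitrarily short time interval, determines $\sigma$ at every value that $u$ takes under the averaging window. This holds for generic smooth positive $\sigma$ and for every non-periodic analytic one, with the operator, the reaction term and the initial condition unknown. For suitably asymmetric windows the same scalar trajectory also determines the whole field under the window. We construct a strongly consistent estimator from discrete samples, with a logarithmic rate for windows bounded below. We also show that $\sigma$ cannot in general be recovered at any other value, even if the field under the window is fully observed.
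\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
This article concerns the recovery of the diffusion function $\sigma$ in a parabolic equation $Lu=\sigma(u)\dot W$ when the solution is seen through a single measuring device of fixed size. Such a device returns one number at each time, the average $X(t)=\int K(x)u(x,t)\,dx$. All the values of $u$ under the window $K$ are mixed in this number, and so are the corresponding values of $\sigma$. We ask how much of the function $\sigma$ survives the mixing.

Statistical work on non-linear multiplicative noise has relied on access to small spatial scales. Power variations of point values are studied in \cite{Chong,LHY,PT}. The local measurement approach of \cite{AR}, extended to multiplicative noise in \cite{JR}, uses averages, but the window shrinks to a point and the target is the diffusivity. The non-parametric problem for $\sigma(u)$ was taken up by Andersson, Avelin, Garino, Ilmonen and Viitasaari \cite{AAGIV}. Their predictor is the conditional expectation, given a point value of $u$, of a squared average of the discretized $Lu$ over a window of size $\varepsilon$. It converges to $\sigma^2(u)$ when $\varepsilon$ and the mesh tend to zero together, and it uses $L$ and the initial condition. In their simulations, wider windows flatten and displace the peaks of $\sigma^2$. This suggests that a fixed window destroys the fine shape of $\sigma$.

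We show that, for space-time white noise and generic $\sigma$, it does not. One trajectory of $X$ determines $\sigma$ at every value visited under the window, and observing the entire field under the window would determine no other value. For a suitably asymmetric window, $X$ even determines that field. No point values, repeated experiments, long time horizon, or knowledge of $L$ are needed. The statement resembles the embedding theorem of Takens \cite{Takens}, except that here the hidden state is infinite-dimensional, the dynamics are unknown, and the information is carried by the noise. We know of no earlier recovery of $\sigma(\cdot)$, or of the field, from one fixed average.

The proof iterates quadratic covariations of $X$. The first of these already appears in \cite{JR}, and the use of quadratic variation to constrain a hidden state is known in finite-dimensional filtering \cite{CKX,JL}. To iterate, we need a weak substitute for It\^o's formula; exact formulas for additive noise are in \cite{Bellingeri,Zambotti}. The algebra of the iteration is that of the symmetrized Novikov product, whose span was described by Dzhumadil'daev and Ismailov \cite{DI}. We prove a version that controls the order of the derivatives and the number of iterations. The iterated covariations then turn out to span the moments of a measure on Taylor coefficients of $\log\sigma$, and we show that this measure can be inverted.

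Section \ref{sec:main} states the results and Section \ref{sec:ex} gives examples. Section \ref{sec:prelim} contains the probabilistic and algebraic tools. The two theorems are proved in Sections \ref{sec:proof} and \ref{sec:converse}, and Appendix \ref{app} shows that the hypothesis on $\sigma$ is generic.

\section{A consistent estimator from a single window}\label{sec:main}
For $x\in\R$ and $t\in[0,T]$, let $u$ be the continuous mild solution (see \cite{AV,Walsh}) of
\begin{equation}\label{spde}
Lu=F(x,t,u)+\sigma(u)\dot W,\qquad u(\cdot,0)=u_0,\qquad L=\partial_t-A(x,t)\partial_{xx}-b(x,t)\partial_x,
\end{equation}
where $\dot W$ is space-time white noise. As in \cite{AAGIV}, $A$ and $b$ are bounded with bounded continuous first derivatives, $\inf A>0$, $u_0$ is bounded and Lipschitz, and $\sigma\ge0$ is Lipschitz. We also allow a measurable reaction term $F$, uniformly Lipschitz in $u$, with $F(\cdot,\cdot,0)$ bounded. All of these are unknown.

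A \emph{window} is a known function $K$ that is Lipschitz on a compact interval $B$ of positive length, positive in the interior of $B$, and zero outside $B$. Indicators of intervals and smooth bumps are windows. Fix $0\le T_0<T$. The data are the samples
\[
X(T_0+ih),\quad i=0,\dots,n,\quad h=\frac{T-T_0}{n},\qquad\text{of}\qquad X(t)=\int_BK(x)u(x,t)\,dx.
\]
Only $h$ tends to zero. The values visited under the window form the random compact interval
\[
\cR=u(B\times[T_0,T]).
\]

Write $a=\sigma^2$ and $g=\log a$. Let $k\ge2$ and let $I$ be an open interval. We call $\sigma$ \emph{$k$-nondegenerate on $I$} if it is positive and $C^{k+4}$ on $I$ and
\begin{equation}\label{Psi}
\Psi(\rho,v)=\big(\rho g'(v),\rho^2g''(v),\dots,\rho^kg^{(k)}(v)\big)
\end{equation}
is an injective immersion of $(0,\infty)\times I$ into $\R^k$. In words, the Taylor coefficients of $\log\sigma$ distinguish the points of $I$ even when the scale of the $v$-axis is unknown. Some condition is necessary (Section \ref{sec:flat}), and this one is mild.

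\begin{proposition}\label{generic}
Let $\sigma$ be positive and Lipschitz on $\R$.
\begin{enumerate}
\item[(a)] If $\sigma\in C^8$, then for Lebesgue almost every polynomial $q$ of degree at most $9$, the Lipschitz function $\sigma(v)\exp(q(v)e^{-v^2})$ is $4$-nondegenerate on $\R$.
\item[(b)] If $\sigma$ is real analytic and not periodic (in particular, not constant), then on each bounded open interval it is $k$-nondegenerate for all large $k$.
\end{enumerate}
\end{proposition}

We call $K$ \emph{resolving} if a function $y\in C(B)$ is determined by the distribution of $(K(x),y(x))$ under Lebesgue measure on $B$. A window that is strictly monotone on $B$ is resolving. So is a piecewise $C^1$ bump that takes almost every value at exactly two points $x_\pm$, with non-zero slopes of different sizes, such as an asymmetric triangle. Indeed, the conditional law of $y$ given $K$ is then $\pi\delta_{y(x_-)}+(1-\pi)\delta_{y(x_+)}$ with a known $\pi\notin\{0,\frac12,1\}$, and this determines both values.

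We can now state the main result.

\begin{theorem}\label{main}
Fix $k\ge2$, a window $K$, and $0\le T_0<T$. There are estimators $\widehat\sigma_h\in C(\R)$ and $\widehat u_h\in C(B\times[T_0,T])$, depending only on the samples and on $k,K,T_0,T$, with the following property. For all $L,F,u_0,\sigma$ as above and every $I$ on which $\sigma$ is $k$-nondegenerate, almost surely on the event $\{\cR\subset I\}$, as $h\to0$:
\begin{enumerate}
\item[(i)] the range of $\widehat u_h$ converges to $\cR$ in the Hausdorff distance, and
\begin{equation}\label{err1}
\sup_{v\in\cR}|\widehat\sigma_h(v)-\sigma(v)|\to0;
\end{equation}
\item[(ii)] if $K$ is resolving, then
\begin{equation}\label{err2}
\sup_{B\times[T_0,T]}|\widehat u_h-u|\to0;
\end{equation}
\item[(iii)] if $\min_BK>0$, the error in \eqref{err1} is $O((\log 1/h)^{-\gamma})$, where $\gamma>0$ depends only on $k$. If also $|K(x)-K(x')|\ge c|x-x'|$ on $B$ for some $c>0$, the same is true in \eqref{err2}.
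\end{enumerate}
\end{theorem}

For generic $\sigma$ one takes $I=\R$, and the conclusions hold with probability one.

\begin{remark}
If $\sigma>0$, then $X$ has positive quadratic variation, so $\cR$ has non-empty interior. Applying the theorem for all large $k$, we see that one trajectory of $X$ determines any $\sigma$ as in Proposition \ref{generic}(b) on the whole line. Two different such coefficients therefore give mutually singular laws of $X$, whatever the operators, reaction terms and initial conditions.
\end{remark}

\begin{remark}
If $I=\R$ and $K$ is resolving, the scalar process $X$ on $[T_0,T]$ generates the same completed $\sigma$-field as the field $u$ on $B\times[T_0,T]$. The conditional law of this field given $X$ is thus a point mass.
\end{remark}

The set $\cR$ in \eqref{err1} cannot be enlarged, even with complete observation under the window and with everything except $\sigma$ known.

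\begin{theorem}\label{converse}
Let $L=\partial_t-\frac12\partial_{xx}$ and $F=0$. Let $\sigma$ and $\tilde\sigma$ be Lipschitz, bounded, bounded away from zero, and equal on an open interval $I$. Let $u$ and $\tilde u$ be the corresponding solutions with the same $u_0$. Then their laws on $C(B\times[0,T])$ are equivalent on the set of functions with values in $I$.
\end{theorem}

Hence, for $T_0=0$, an estimator that converges to $\sigma(v)$ almost surely on $\{\cR\subset I\}$ has the same limit on this event under $\tilde\sigma$, although $\tilde\sigma(v)$ is arbitrary for $v\notin\bar I$.

\section{Examples}\label{sec:ex}
\subsection{An explicit inversion}
Let $K=\mathbf 1_B$, the spatial window of \cite{AAGIV}. Suppose that $\sigma$ is positive and $C^6$ on $I\supset\cR$, with $a''\ne0$ there. Proposition \ref{prop:moments} below shows that $X$ determines all moments of the image $\nu_t$ of $a(u(x,t))\,dx$ under
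\[
B\ni x\mapsto(\xi_1,\xi_2)=(a',aa'')(u(x,t)).
\]
The support of $\nu_t$ is a graph $\xi_2=q(\xi_1)$. As functions of $\xi_1=a'(v)$, the quantities $a$ and $v$ satisfy
\[
\frac{d\log a}{d\xi_1}=\frac{\xi_1}{q(\xi_1)},\qquad\frac{dv}{d\xi_1}=\frac{a}{q(\xi_1)},\qquad\int\frac{d\nu_t}{a}=|B|,\qquad\int\frac va\,d\nu_t=X(t).
\]
Two quadratures give the graph of $a$ over $u(B,t)$, and the last two identities fix the constants of integration.

Since $\xi_2\neq0$ on the support, the same formulas apply to any other coefficient and profile with the same $\nu_t$ and $X(t)$. So the conclusion of Proposition \ref{prop:inverse}(a) holds here, and with it Theorem \ref{main}(i) for $k=2$. This covers the parabolic Anderson model $\sigma(v)=|v|$ on $I=(0,\infty)$, which is scale invariant and hence not $k$-nondegenerate.

\subsection{An oscillating coefficient}
The main test function of \cite{AAGIV} is $\sigma(v)=\frac18\exp(\sin(4|v-2|))$. For $v>2$ and $\theta=4(v-2)$, the map \eqref{Psi} with $k=2$ is
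\[
(z_1,z_2)=(8\rho\cos\theta,-32\rho^2\sin\theta).
\]
Its Jacobian in $(\rho,\theta)$ is $-256\rho^2(1+\sin^2\theta)$, and $\rho$ is the unique positive root of $(z_1/8\rho)^2+(z_2/32\rho^2)^2=1$. The case $v<2$ is symmetric. Thus $\sigma$ is $2$-nondegenerate on every open interval of length at most $\pi/2$ that avoids the corner $v=2$.

\subsection{Flat pieces prevent identification}\label{sec:flat}
Take the heat equation with $F=0$. Suppose that $\sigma$ is not constant, but is constant on a neighbourhood of $u_0(B_0)$ for some compact interval $B_0\subset B$. Choose a smooth $\psi$ supported in $B_0$ with $\int K\psi=\int K$. For small $c$, put
\[
\bar u=u+c(1-\psi),\qquad\tilde\sigma=\sigma(\cdot-c).
\]
Up to a positive stopping time, $\tilde\sigma(\bar u)=\sigma(u-c\psi)=\sigma(u)$, so $\bar u$ solves \eqref{spde} with coefficient $\tilde\sigma$ and reaction term $\frac c2\psi''$. Yet $u$ and $\bar u$ produce the same $X$. Since $u_0$ may take any values on the rest of $B$, smoothness and positivity of $\sigma$ are not enough for \eqref{err1}.

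\subsection{Discussion}
Theorem \ref{main} describes the information contained in the data, and the estimator is not proposed as a numerical method. The rate is slow, and we do not prove that it is optimal. The samples are assumed to be free of measurement error. The argument uses that the noise is white in space, so the Riesz-correlated noise also treated in \cite{AAGIV} is not covered.

\section{Preliminary estimates and an algebraic lemma}\label{sec:prelim}
Constants $c,C>0$ may change between occurrences. We write $\|\cdot\|_p$ for the $L^p(\Omega)$ norm, $p\ge2$, and $(\mathscr F_t)$ for the filtration of the noise. BDG stands for the Burkholder--Davis--Gundy inequality in the form $\|\iint H\,dW\|_p^2\le C_p\iint\|H\|_p^2$.

\subsection{The fundamental solution and moment bounds}
Let $\Gamma$ be the fundamental solution of $L$, and put $\Gamma_+(x,t)=Ct^{-1/2}e^{-x^2/(Ct)}$. We use the following classical consequences of the parametrix construction (\cite[Chapter 1]{Friedman}, \cite[Chapter IV, \S\S11--13]{LSU}). The kernel has the semigroup property, $\int\Gamma(x,t;z,r)\,dz=1$, and for $0\le r<t\le T$,
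\begin{gather}
|\partial_x^j\Gamma(x,t;z,r)|\le(t-r)^{-j/2}\,\Gamma_+(x-z,t-r),\qquad j=0,1,2,\label{gauss}\\
\Big|\Gamma(x,t;z,r)-\frac{e^{-(x-z)^2/(4A(z,r)(t-r))}}{\sqrt{4\pi A(z,r)(t-r)}}\Big|\le(t-r)^{1/4}\,\Gamma_+(x-z,t-r).\label{param}
\end{gather}
The solution satisfies $\sup_{x,t}\|u(x,t)\|_p<\infty$. For $s<t$, the semigroup property gives
\begin{equation}\label{restart}
u(x,t)=U(x,t)+Y(x,t)+O(t-s)\quad\text{in every }L^p,
\end{equation}
where the last term comes from $F$, and
\[
U(x,t)=\int\Gamma(x,t;z,s)u(z,s)\,dz,\qquad Y(x,t)=\int_s^t\!\!\int\Gamma(x,t;z,r)\sigma(u(z,r))\,W(dz,dr).
\]
We also have the usual bound
\begin{equation}\label{holder}
\|u(x,t)-u(y,s)\|_p\le C\big(|x-y|^{1/2}+|t-s|^{1/4}\big).
\end{equation}
Indeed, by \eqref{gauss},
\[
\int|\Gamma(x,t;z,r)-\Gamma(y,t;z,r)|^2dz\le C(t-r)^{-1/2}\min\Big(1,\frac{|x-y|^2}{t-r}\Big),
\]
whose integral in $r$ is at most $C|x-y|$. The terms containing $u_0$ and $F$ are Lipschitz in $x$ in $L^p$. BDG gives the spatial bound, and the temporal bound then follows from \eqref{restart}. By Kolmogorov's criterion, the $C^{1/5}(B\times[0,T])$ norm of $u$ has moments of all orders.

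\subsection{Covariations of non-linear averages}
Let $f(x,v)=\kappa(x)\varphi(v)$, where $\kappa$ is Lipschitz on $B$ and zero elsewhere, and $\varphi\in C^3_b(\R)$. Put $\|f\|=\|\kappa\|_{C^{0,1}(B)}\|\varphi\|_{C^3}$ and
\[
G_f(t)=\int_Bf(x,u(x,t))\,dx,\qquad M_f(t)=\int_0^t\!\!\int_B\partial_vf(z,u(z,r))\,\sigma(u(z,r))\,W(dz,dr).
\]
It\^o's formula does not apply to $G_f$, since its correction term would be infinite. Nevertheless, $G_f$ differs from the martingale $M_f$ by a smoother process.

\begin{lemma}\label{lem:dirichlet}
For $0<\tau\le1$ and $\tau^{4/5}\le t\le T-\tau$,
\[
\|(G_f-M_f)(t+\tau)-(G_f-M_f)(t)\|_p\le C_p\|f\|\,\tau^{3/5}.
\]
\end{lemma}

\begin{proof}
Normalize $\kappa$ and $\varphi$ to have norm one. In this proof $O(\cdot)$ is understood in every $L^p$, uniformly in space. Fix $0\le s<t\le T$, put $\delta=t-s$, and let $Y_0$ be defined as $Y$ with $\sigma$ replaced by $1$. From \eqref{gauss}, \eqref{holder}, BDG and $\int\partial_x\Gamma\,dz=0$ we get, at the point $(x,t)$,
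\[
U-u(x,s)=O(\delta^{1/4}),\quad\partial_xU=O(\delta^{-1/4}),\quad Y,Y_0=O(\delta^{1/4}),\quad Y-\sigma(u(x,s))Y_0=O(\delta^{1/2}).
\]
With $\psi(x)=\frac12\kappa(x)(\varphi''\sigma^2)(u(x,s))$, Taylor's formula and \eqref{restart} give
\begin{equation}\label{taylor}
G_f(t)=\int_B\kappa\varphi(U)\,dx+\int_B\kappa\varphi'(U)Y\,dx+\int_B\psi Y_0^2\,dx+O(\delta^{3/4}).
\end{equation}

\emph{The linear term.} Since $U$ is $\mathscr F_s$-measurable, the stochastic Fubini theorem writes the second integral as $\int_s^t\!\int H\sigma(u)\,dW$, where
\[
H(z,r)=\int_B\kappa(x)\varphi'(U(x,t))\Gamma(x,t;z,r)\,dx.
\]
By \eqref{param}, $\int_\R\Gamma(x,t;z,r)\,dx=1+O(\delta^{1/4})$. Also $\|U(x,t)-u(z,r)\|_p\le C(\delta^{1/4}+|x-z|^{1/2})$. Together with \eqref{gauss}, this gives
\[
\|H(z,r)-\kappa(z)\varphi'(u(z,r))\|_p\le C\delta^{1/4}\mathbf 1_B(z)+Ce^{-\dist(z,\partial B)^2/(C\delta)}.
\]
The right side has $L^2(dz)$ norm at most $C\delta^{1/4}$. By BDG and H\"older's inequality, the linear term equals $M_f(t)-M_f(s)+O(\delta^{3/4})$.

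\emph{The quadratic term.} The field $Y_0(\cdot,t)$ is Gaussian and independent of $\mathscr F_s$, and its covariance is bounded by $C\delta^{1/2}e^{-|x-y|^2/(C\delta)}$. Given $\mathscr F_s$, the variable $\int_B\psi(Y_0^2-\E Y_0^2)\,dx$ therefore lies in the second Wiener chaos and has variance at most $C\delta^{3/2}\int_B\psi^2$. All $L^p$ norms are equivalent on this chaos, so the variable is $O(\delta^{3/4})$. Replacing $A(z,r)$ by $A(x,s)$ in \eqref{param} costs at most $\delta^{1/4}\Gamma_+$, and hence
\[
\E Y_0(x,t)^2=\int_s^t\!\!\int\Gamma(x,t;z,r)^2\,dz\,dr=\sqrt{\frac{\delta}{2\pi A(x,s)}}+O(\delta^{3/4}).
\]

\emph{Conclusion.} We have turned \eqref{taylor} into
\begin{equation}\label{theta}
(G_f-M_f)(t)=\Theta_s(t)-M_f(s)+O(\delta^{3/4}),\qquad\Theta_s(t)=\int_B\kappa\varphi(U(x,t))\,dx+\zeta_s\sqrt{t-s},
\end{equation}
where $\zeta_s=O(1)$ does not depend on $t$. Since $LU=0$, integration by parts gives
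\[
\frac d{dt}\int_B\kappa\varphi(U)\,dx=\big[\kappa A\varphi'(U)U_x\big]_{\partial B}-\int_B\kappa A\varphi''(U)U_x^2\,dx+\int_B\big(\kappa b-(\kappa A)_x\big)\varphi'(U)U_x\,dx.
\]
Thus $\Theta_s'(t)=O(\delta^{-1/2})$. Apply \eqref{theta} at the times $t$ and $t+\tau$ with the same $s=t-\tau^{4/5}$. The difference is $O(\tau\cdot\tau^{-2/5})+O(\tau^{3/5})$.
\end{proof}

For an integer $N\ge2$, divide $[T_0,T]$ into $N$ equal blocks and each block into $N$ equal steps. For bounded functions $G,\tilde G$ on $[T_0,T]$, let $\cQ_N(G,\tilde G)(t)$ be the sum of the products of their increments over the steps of the block containing $t$, divided by the length of the block. On the first block we use the value of the second. The map $\cQ_N$ is bilinear, and
\begin{equation}\label{Qnorm}
\|\cQ_N(G,\tilde G)\|_\infty\le CN^2\|G\|_\infty\|\tilde G\|_\infty,
\end{equation}
where $\|\cdot\|_\infty$ is the supremum over $[T_0,T]$.

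\begin{lemma}\label{lem:cov}
For $f,\tilde f$ as above, put $\langle f,\tilde f\rangle(t)=\int_B(a\,\partial_vf\,\partial_v\tilde f)(x,u(x,t))\,dx$. Then
\[
\E\sup_{N\ge2}N^{1/6}\big\|\cQ_N(G_f,G_{\tilde f})-\langle f,\tilde f\rangle\big\|_\infty\le C\|f\|\,\|\tilde f\|.
\]
\end{lemma}

\begin{proof}
We may assume that $\|f\|=\|\tilde f\|=1$ and that $N$ is large. The step length is $\tau=(T-T_0)N^{-2}$, and Lemma \ref{lem:dirichlet} applies to every step outside the first block. Increments of $M_f$ are $O(\tau^{1/2})$ in $L^p$. On a given block, replacing $G_f,G_{\tilde f}$ by $M_f,M_{\tilde f}$ therefore costs $O(\tau^{1/10})=O(N^{-1/5})$.

The product of the two martingale increments, minus the integral of $\langle f,\tilde f\rangle$ over the step, is a martingale difference of size $O(\tau)$. By Burkholder's inequality, $\cQ_N(M_f,M_{\tilde f})$ differs from the block average of $\langle f,\tilde f\rangle$ by $O(N^{-1/2})$. Finally, the $C^{1/5}$ norm of $\langle f,\tilde f\rangle$ has all moments.

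Taking the maximum over the blocks, the uniform error has $L^p$ norm at most $CN^{1/p-1/5}$. For $p=90$, the $p$-th moment of the supremum in the statement is at most $C\sum_NN^{1-p/30}<\infty$.
\end{proof}

\subsection{An algebraic lemma}
Let $\cP_j=\R[\xi_1,\dots,\xi_j]$, and let $D$ be the derivation with $D\xi_j=\xi_{j+1}$. Adjoin a symbol $\x$ and define, with linear extension,
\[
S\x=1,\qquad SP=\xi_1P+DP,\qquad P\diamond Q=SP\cdot SQ.
\]
Give $\xi_j$ weight $j$ and $\x$ weight $-1$, and write $|P|$ for the weight of a homogeneous element. Then $|P\diamond Q|=|P|+|Q|+2$. Fix $l=k+1\ge3$. Let $\cM$ consist of $\x$, the monomials of $\cP_l$, and the polynomials $E_n=\xi_1^{n+2}+n\xi_1^n\xi_2$, $n\ge1$.

That $\x$ generates all polynomials under $\diamond$ is, after a change of variables, the one-generator case of \cite{DI}. We need to do this without leaving $\cP_l$, and in logarithmically many rounds.

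\begin{lemma}\label{lem:algebra}
There are integers $d(P)$, $P\in\cM$, called depths, such that $d(\x)=0$ and every other $P\in\cM$ satisfies $1\le d(P)\le C\log(2+|P|)$ and
\begin{equation}\label{rule}
P=\sum_ic_i\,Q_i\diamond Q_i'+\sum_ic_i'R_i.
\end{equation}
Here $Q_i,Q_i',R_i\in\cM$ have weight at most $|P|$ and depth less than $d(P)$, and $\sum|c_i|+\sum|c_i'|\le C(1+|P|)^3$. The constant depends only on $l$.
\end{lemma}

\begin{proof}
\emph{Step 1: every element is reached.} We have $1=\x\diamond\x$, $\xi_1=\x\diamond1$, and
\begin{equation}\label{powers}
\xi_1^{n+1}=n\,(1\diamond\xi_1^{n-1})-(n-1)\,(\x\diamond\xi_1^n),\qquad n\ge1.
\end{equation}
This reaches all monomials of $\cP_1$. Put $V_0=1$ and $V_j=SV_{j-1}$. Then $V_j\in\xi_j+\cP_{j-1}$ and $DV_j\in\xi_{j+1}+\cP_j$ for $j\geq1$. For every polynomial $Q$,
\[
\x\diamond(V_jQ)-V_{j-1}\diamond Q=S(V_jQ)-V_jSQ=(DV_j)Q.
\]
If the monomials of $\cP_j$ and of $\xi_{j+1}^n\cP_j$ have been reached, this identity with $Q\in\xi_{j+1}^n\cP_j$ reaches those of $\xi_{j+1}^{n+1}\cP_j$. By induction, all of $\cM$ is reached. The identities are homogeneous, so no element of larger weight is ever used. We use these representations for the finitely many elements of weight at most $12l$, and let $d_0$ bound their depths.

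\emph{Step 2: large weights.} Let $w>12l$, and suppose that all smaller weights have been treated. Let $d'$ be the maximum of $d_0$ and of the depths of the elements of weight at most $3w/4$. Note that $w/2+3l\le3w/4$.

Call a monomial \emph{mixed} if its degree in $(\xi_2,\dots,\xi_l)$ is at least two. A mixed monomial of weight $w$ can be written as $\xi_{i+1}\xi_{j+1}QQ'$ with $1\le i,j<l$ and $|Q|,|Q'|\le w/2+l$. Expanding with $S(VQ)=VSQ+(DV)Q$ gives
\[
2\xi_{i+1}\xi_{j+1}QQ'=(\xi_iQ)\diamond(\xi_jQ')+(\xi_jQ)\diamond(\xi_iQ')-(\xi_i\xi_jQ)\diamond Q'-Q\diamond(\xi_i\xi_jQ').
\]
So mixed monomials of weight $w$ receive depth $d'+1$.

Write $\equiv$ for equality modulo mixed monomials of $\cP_l$. Direct computation gives
\begin{align}
\xi_1^i\diamond\xi_1^{i'}&\equiv E_{w-2},&&i+i'=w-2,\label{id1}\\
(\xi_1^i\xi_j)\diamond\xi_1^{i'}&\equiv\xi_1^{w-j}\xi_j+\xi_1^{w-j-1}\xi_{j+1},&&i+i'=w-j-2,\quad2\le j<l,\label{id2}
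\end{align}
where we choose $|i-i'|\le1$, and
\begin{equation}\label{id3}
\x\diamond E_{w-3}\equiv E_{w-2}+\xi_1^{w-2}\xi_2+(w-3)\big(\xi_1^{w-2}\xi_2+\xi_1^{w-3}\xi_3\big).
\end{equation}
By \eqref{id1}, $E_{w-2}$ receives depth $d'+2$. For the same reason, or by Step 1, $d(E_{w-3})\le d'+2$. Now \eqref{id3}, combined with \eqref{id2} for $j=2$, gives $\xi_1^{w-2}\xi_2$. Then $\xi_1^w=E_{w-2}-(w-2)\xi_1^{w-2}\xi_2$. Finally, \eqref{id2} gives the remaining monomials $\xi_1^{w-j-1}\xi_{j+1}$ one after another.

All elements of weight $w$ thus have depth at most $d'+l+4$, and all coefficients are $O(w^3)$. Iterating $w\mapsto3w/4$ gives the logarithmic bound.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec:proof}
\subsection{The idea of the proof}
We evaluate polynomials at
\[
\xi_j(x,v)=K(x)^j\,(a\partial_v)^jg(v),
\]
so that $\xi_1=Ka'$ and $D$ acts as $Ka\partial_v$. Put
\[
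f_\x(x,v)=K(x)v,\qquad f_P(x,v)=K(x)^2a(v)P(\xi(x,v)),\qquad G_P(t)=\int_Bf_P(x,u(x,t))\,dx.
\]
Then $G_\x=X$. Moreover $\partial_vf_P=K\cdot SP$, also for $P=\x$, and therefore
\begin{equation}\label{bracket}
\langle f_P,f_Q\rangle=G_{P\diamond Q}.
\end{equation}
So the covariation of two observable processes $G_P,G_Q$ reveals $G_{P\diamond Q}$. By Lemma \ref{lem:algebra}, every $G_P$ with $P\in\cP_l$ is observable. At a fixed time these numbers are the moments of a compactly supported measure. Its support is traced by derivatives of $g$, and this imposes a differential equation that fixes $g$ up to three constants. The measure itself and $X(t)$ then fix the constants.

\subsection{The estimator and the proof of the theorem}
For $h<1$, put
\[
e_j=h^{48^{-j-1}},\qquad N_j=\lceil e_j^{-1/4}\rceil.
\]
Let $\widehat G_\x$ be the linear interpolation of the samples. For $P\in\cM$ of depth $j+1$, use \eqref{rule} to define
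\[
\widehat G_P=\sum_ic_i\,\cQ_{N_j}\big(\widehat G_{Q_i},\widehat G_{Q_i'}\big)+\sum_ic_i'\,\widehat G_{R_i}.
\]

\begin{proposition}\label{prop:moments}
There is $\gamma_0=\gamma_0(k)>0$ such that the following holds with $m=\lfloor(\log1/h)^{\gamma_0}\rfloor$. If $\sigma$ is positive and $C^{k+4}$ on $I$, then almost surely on $\{\cR\subset I\}$, for all small $h$,
\[
\max_{P\in\cM,\ |P|\le m}\|\widehat G_P-G_P\|_\infty\le e^{-m^2}.
\]
\end{proposition}

The second ingredient is deterministic. For $y\in C(B)$ and a function $g=\log a$ that is $C^{k+1}$ near $y(B)$, define a curve in $\R^{k+1}$ and a measure by
\[
Z(x)=\Big(\big[K(x)a(y(x))\big]^jg^{(j)}(y(x))\Big)_{j=1}^{k+1},\qquad\mu(\varphi)=\int_BK^2a(y)\,\varphi(Z)\,dx.
\]
For a second pair $(\tilde g,\tilde y)$, define $\tilde a,\tilde Z,\tilde\mu$ in the same way, and put
\[
\Delta=\Big|\int_BK(y-\tilde y)\,dx\Big|+\sup\big\{|\mu(\varphi)-\tilde\mu(\varphi)|:\ |\varphi|\le1,\ \operatorname{Lip}\varphi\le1\big\}.
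\]

\begin{proposition}\label{prop:inverse}
Let $\sigma=e^{g/2}$ be $k$-nondegenerate on $I$, and let $R\subset I$ be a compact interval. Let $y\in C(B;R)$, $\tilde y\in C(B)$ and $\tilde g\in C^{k+1}(\R)$.
\begin{enumerate}
\item[(a)] If $\Delta=0$, then $\tilde y(B)=y(B)$, $\tilde g=g$ on this interval, and $(K,y)$ and $(K,\tilde y)$ have the same distribution under Lebesgue measure on $B$.
\item[(b)] Suppose that $\min_BK>0$ and that $\|y\|_{C^{1/5}},\|\tilde y\|_{C^{1/5}},\|\tilde g\|_{C^{k+2}}\le\Lambda$. Then $\sup_{y(B)}|\tilde a-a|\le C\Delta^{1/6}$. If also $|K(x)-K(x')|\ge c|x-x'|$ on $B$, then $\sup_B|\tilde y-y|\le C\Delta^{1/30}$. The constant depends only on $g,k,K,R,\Lambda$.
\end{enumerate}
\end{proposition}

No nondegeneracy is required of $\tilde g$. The two propositions are proved in Sections \ref{sec:moments} and \ref{sec:inverse}.

\begin{proof}[Proof of Theorem \ref{main}]
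A \emph{candidate} is a pair $(\tilde g,\tilde u)$ with finite norm
\[
\|\tilde g\|_{C^{k+2}(\R)}+\|\tilde u\|_{C^{1/5}(B\times[T_0,T])}.
\]
Define $\tilde G_P$ from it as $G_P$ is defined from $(g,u)$. For $P\in\cM$, this function depends continuously on the candidate in the topology of $C^{k+1}_{\rm loc}\times C^0$, in which balls of candidates are relatively compact. For each integer $\Lambda\geq1$, fix a sequence that is dense, in this topology, in the ball of radius $\Lambda$. Take the least $\Lambda$ whose sequence contains a candidate with
\[
\max_{P\in\cM,\ |P|\le m}\|\tilde G_P-\widehat G_P\|_\infty<2e^{-m^2},
\]
and let $(\widehat g_h,\widehat u_h)$ be the first such candidate in that sequence. If there is none, take $(0,0)$. Put $\widehat\sigma_h=e^{\widehat g_h/2}$. This is a measurable function of the samples.

Fix an outcome with $\cR\subset I$ and $u\in C^{1/5}$ for which Proposition \ref{prop:moments} holds. After cutting $g$ off outside a neighbourhood of $\cR$, the true pair is a candidate, of norm at most some integer $\Lambda_0$. Hence, for small $h$, the selected candidate has norm at most $\Lambda_0$ and satisfies
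\begin{equation}\label{fit}
\max_{P\in\cM,\ |P|\le m}\|\tilde G_P-G_P\|_\infty\le3e^{-m^2}.
\end{equation}

Let $\Delta_h(t)$ be the value of $\Delta$ for the pairs $(g,u(\cdot,t))$ and $(\widehat g_h,\widehat u_h(\cdot,t))$. The functions $z_j=(Ka)^jg^{(j)}$ satisfy $z_1=\xi_1$ and $z_{j+1}=Dz_j-j\xi_1z_j$. So $z=(z_1,\dots,z_l)$ is a universal polynomial function of $(\xi_1,\dots,\xi_l)$. For both pairs the latter vector stays in a cube that does not depend on $h$ or $t$.

Given $\varphi$ as in the definition of $\Delta$, approximate $\varphi\circ z$ on this cube by its Bernstein polynomial of degree $\lfloor m/l^2\rfloor$ in each variable. The error is at most $Cm^{-1/2}$, the monomials have weight at most $m$, and the absolute values of the coefficients sum to at most $C^m$. By \eqref{fit},
\begin{equation}\label{Dh}
\sup_t\Delta_h(t)\le Cm^{-1/2}+C^me^{-m^2}\le Cm^{-1/2}.
\end{equation}

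Every sequence $h\to0$ has a subsequence along which $(\widehat g_h,\widehat u_h)$ converges in $C^{k+1}_{\rm loc}\times C^0$ to some $(\tilde g,\tilde u)$. By \eqref{Dh}, the limit has $\Delta=0$ at every $t$. Proposition \ref{prop:inverse}(a) shows that $\tilde u$ has range $\cR$, that $\tilde g=g$ on $\cR$, and that $\tilde u=u$ if $K$ is resolving. This proves (i) and (ii). Part (iii), with $\gamma=\gamma_0/60$, follows from \eqref{Dh} and Proposition \ref{prop:inverse}(b) with $R=\cR$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:moments}}\label{sec:moments}
\begin{proof}
By a countable exhaustion, it suffices to work on the event $\{\cR\subset R\}$ for a fixed compact interval $R\subset I$. Multiply each $f_P$ by a smooth cutoff in $v$ that equals one near $R$ and has compact support in $I$. On this event, neither $G_P$ nor \eqref{bracket} is affected.

For $P\in\cM$, the function $f_P$ is now $K^{2+|P|}$ times a $C^3_b$ function of $v$, because it involves at most $k+1$ derivatives of $g$. Moreover $\|f_P\|\le C^{2+|P|}$. The number of elements of $\cM$ of a given weight grows polynomially. Summing the bound of Lemma \ref{lem:cov} over pairs, with geometrically decaying factors, we find an almost surely finite $\zeta\ge1$ such that, for all $m\ge1$, $N\ge2$ and $Q,Q'\in\cM$ of weight at most $m$,
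\begin{equation}\label{good}
\|G_Q\|_\infty\le C^m,\qquad\|\cQ_N(G_Q,G_{Q'})-G_{Q\diamond Q'}\|_\infty\le\zeta C^mN^{-1/6}.
\end{equation}

By Lemma \ref{lem:algebra}, there is $\alpha=\alpha(k)$ with $48^{d(P)+1}\le m^\alpha$ whenever $m\ge2$ and $|P|\le m$. Take $\gamma_0=1/(\alpha+2)$. Then $\log(1/h)\ge m^{\alpha+2}$, so
\[
e_{d(P)}\le e^{-m^2}\qquad\text{for }|P|\le m.
\]

We show by induction on the depth that $\|\widehat G_P-G_P\|_\infty\le e_{d(P)}$ for $|P|\le m$ and small $h$. For $P=\x$ this holds because $X\in C^{1/5}$. Let $d(P)=j+1$. The sequence $e_j$ is increasing, so all inputs in the definition of $\widehat G_P$ have error at most $e_j\le1$. By \eqref{Qnorm}, \eqref{rule} and \eqref{good},
\[
\|\widehat G_P-G_P\|_\infty\le\zeta C^m\big(N_j^2e_j+N_j^{-1/6}\big)\le\zeta C^me_j^{1/24}=\zeta C^me_{j+1}^2\le\zeta C^me^{-m^2}e_{j+1}.
\]
The constant does not depend on $j$ or $P$, and $\zeta C^me^{-m^2}\le1$ for small $h$.
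\end{proof}

\subsection{Proof of Proposition \ref{prop:inverse}}\label{sec:inverse}
\begin{proof}
Let $\Psi^+$ be defined by \eqref{Psi} with $k+1$ in place of $k$, so that $Z=\Psi^+(Ka(y),y)$. Put $\tilde J=(\tilde g',\dots,\tilde g^{(k)})$ and $\tilde J^+=(\tilde g',\dots,\tilde g^{(k+1)})$.

For every compact $\mathcal K\subset(0,\infty)\times I$ there is $\Pi\in C^2_c(\R^k;\R^2)$ with $\Pi\circ\Psi=\mathrm{id}$ near $\mathcal K$. Indeed, $\Psi$ is an embedding on a compact neighbourhood of $\mathcal K$, and local extensions of its inverse can be glued by a partition of unity. Define the locally Lipschitz map
\[
\Xi(z_1,\dots,z_{k+1})=\sum_{j=1}^kz_{j+1}\,\partial_j\Pi(z_1,\dots,z_k).
\]
The chain rule, and differentiation of $\Pi\circ\Psi=\mathrm{id}$ in $v$, give
\begin{equation}\label{contact}
(\Pi\circ\tilde J)'=\Xi\circ\tilde J^+,\qquad\Xi(\Psi^+(\rho,v))=(0,\rho)\quad\text{for }(\rho,v)\in\mathcal K.
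\end{equation}
To a pair $x,x'\in B$ with $K(x)>0$ we attach the numbers
\begin{equation}\label{pair}
\tilde v=\tilde y(x),\qquad v=y(x'),\qquad\rho=\frac{K(x')a(v)}{K(x)\tilde a(\tilde v)}.
\end{equation}

\emph{Proof of (a).} The supports of $\mu$ and $\tilde\mu$ are $Z(B)$ and $\tilde Z(B)$, so these sets coincide. Let $\tilde R$ be the image under $\tilde y$ of the interior of $B$; it is an interval. For each interior $x$ there is $x'$ with $\tilde Z(x)=Z(x')$. By \eqref{pair}, each $\tilde v\in\tilde R$ therefore satisfies
\begin{equation}\label{cone}
\tilde J^+(\tilde v)=\Psi^+(\rho,v)\qquad\text{for some }\rho\ge0,\ v\in R.
\end{equation}
Since $\partial_\rho\Psi\ne0$, the vector $(g',\dots,g^{(k)})$ does not vanish on the compact set $R$. Hence
\begin{equation}\label{twosided}
c\rho\le\max_{1\le j\le k}|\tilde g^{(j)}(\tilde v)|^{1/j}\le C\rho.
\end{equation}

The set $\mathcal O=\{\tilde v\in\tilde R:\tilde J(\tilde v)\ne0\}$ is relatively open. It is non-empty, because $\tilde\mu=\mu$ gives no mass to $\{z_1=\dots=z_k=0\}$. On $\mathcal O$, injectivity of $\Psi$ makes the solution $(\rho,v)=(r(\tilde v),\chi(\tilde v))$ of \eqref{cone} unique. By \eqref{twosided}, it stays locally in a compact set $\mathcal K$, and so it locally equals $\Pi\circ\tilde J$. By \eqref{contact},
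\[
r'=0,\qquad\chi'=r.
\]
Thus $r$ is a positive constant on each component of $\mathcal O$. By \eqref{twosided}, each component is then closed in $\tilde R$, so $\mathcal O=\tilde R$.

We conclude that $r=\rho_*$ is constant and $\chi(\tilde v)=\rho_*\tilde v+c_*$. The first coordinate of \eqref{cone} reads $\tilde g'=(g\circ\chi)'$, so $\tilde a=\lambda\,a\circ\chi$ on $\tilde R$ for a constant $\lambda>0$. (If $\tilde R$ is a point, such constants exist trivially.) With $\bar y=\rho_*\tilde y+c_*$, we get
\[
\tilde Z=\Psi^+\big(\lambda\rho_*Ka(\bar y),\bar y\big)\qquad\text{in the interior of }B.
\]
The continuous map $(\kappa,v)\mapsto\Psi^+(\kappa a(v),v)$ is injective on $(0,\infty)\times I$. Hence $\mu=\tilde\mu$ implies that, for every Borel $\varphi\ge0$,
\begin{equation}\label{norm}
\int_BK^2\varphi(K,y)\,dx=\lambda\int_BK^2\varphi(\lambda\rho_*K,\rho_*\tilde y+c_*)\,dx.
\end{equation}
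Taking $\varphi=1$ gives $\lambda=1$, and then $\varphi(\kappa,v)=\kappa$ gives $\rho_*=1$. So $(K,y)$ and $(K,\tilde y+c_*)$ have the same distribution. Finally, $\int Ky=\int K\tilde y$ gives $c_*=0$. All claims of (a) follow by continuity.

\emph{Proof of (b).} Put $\eta=\Delta^{1/6}$. All quantities are bounded, so we may assume that $\eta$ is small. The curves $Z,\tilde Z$ are $\frac15$-H\"older, and the densities $K^2a(y)$, $K^2\tilde a(\tilde y)$ are bounded below. If $z_0$ lies in the support of one of the two measures and $s\le1$, the function $(s-|z-z_0|)_+$ therefore has integral at least $cs^6$ under that measure. Testing with this function shows that the two supports are within Hausdorff distance $C\eta$.

Call $(x,x')$ \emph{matched} if $|\tilde Z(x)-Z(x')|\le C\eta$. Every $x$, and every $x'$, belongs to a matched pair. For such a pair, with the notation \eqref{pair},
\[
\tilde J^+(\tilde v)=\Psi^+(\rho,v)+O(\eta).
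\]
The numbers $\rho$ and $K(x')a(v)$ are bounded above and away from zero. Choose $\mathcal K$, depending only on $g,K,R,\Lambda$, to contain all possible points $(\rho,v)$ and $(K(x')a(v),v)$. Put $(r,\chi)=\Pi\circ\tilde J$. Then $(r,\chi)(\tilde v)=(\rho,v)+O(\eta)$, and \eqref{contact} gives, on the interval $\tilde y(B)$,
\[
r'=O(\eta),\qquad\chi'=r+O(\eta),\qquad\tilde g'=(g\circ\chi)'+O(\eta).
\]
Integrating, we find bounded constants $\rho_*,c_*,\lambda$ such that every matched pair has $\rho=\rho_*+O(\eta)$ and
\begin{equation}\label{matched}
v=\rho_*\tilde v+c_*+O(\eta),\qquad\tilde a(\tilde v)=\lambda a(v)+O(\eta),\qquad K(x')=\lambda\rho_*K(x)+O(\eta).
\end{equation}

From $\Pi$ and projections onto intervals we obtain a Lipschitz map $\Phi:\R^{k+1}\to K(B)\times R$ with $\Phi(Z(x'))=(K(x'),y(x'))$ for all $x'$. Let $\varphi$ be smooth on $(0,\infty)\times\R$, and test $\mu-\tilde\mu$ against the composition of $\varphi(\kappa,v)/a(v)$ with $\Phi$. By \eqref{matched}, this gives \eqref{norm} up to an error $O(\eta)$. The choices $\varphi=1$, $\varphi=\kappa$ and $\varphi=v/\kappa$ give in turn
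\[
\lambda=1+O(\eta),\qquad\rho_*=1+O(\eta),\qquad c_*=O(\eta),
\]
where the last step uses $|\int K(y-\tilde y)|\le\Delta$. So every matched pair satisfies
\[
|K(x)-K(x')|+|\tilde y(x)-y(x')|+|\tilde a(\tilde y(x))-a(y(x'))|\le C\eta.
\]
Since $\tilde a$ is Lipschitz and every $x'$ is matched, $|\tilde a-a|\le C\eta$ on $y(B)$. Under the additional assumption on $K$ we also have $|x-x'|\le C\eta$, and hence $|\tilde y-y|\le C\eta^{1/5}$ on $B$.
\end{proof}

\section{Proof of Theorem \ref{converse}}\label{sec:converse}
Away from $B$ the two equations have different noise coefficients, and a change of measure cannot remove this difference. We instead prevent the difference of the solutions from entering $B$. This is done by an absorbing potential strong enough for the required drift to be square integrable.

\begin{proof}[Proof of Theorem \ref{converse}]
Let $\delta(x)=\dist(x,B)$ and $\phi=\min(\delta,1)^4$. Put $V=6/\delta^2$ off $B$ and $V=\infty$ on $B$. Let $p_t$ be the heat kernel, and define
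\[
q_t(x,y)=p_t(x-y)\,\E\big[e^{-\mathcal A_t}\big],\qquad\mathcal A_s=\int_0^sV(\beta_r)\,dr,
\]
where $\beta$ is a Brownian bridge from $y$ to $x$ in time $t$. The kernel $q_t$ is symmetric, is at most $p_t$, and vanishes if $x$ or $y$ lies in $B$.

For Brownian motion started outside $B$, $\mathcal A$ diverges as the hitting time of $B$ is approached. Indeed, by scaling, its increments between the first visits to the distances $2^{-j}$ and $2^{-j-1}$ are positive and i.i.d.\ for large $j$. So $\mathcal A$ is continuous with values in $[0,\infty]$, and the same holds for the bridge by local absolute continuity. Thus $1-e^{-\mathcal A_t}=\int_0^t\mathbf 1_{\{\beta_s\notin B\}}V(\beta_s)e^{-\mathcal A_s}ds$, and the Markov property gives
\begin{equation}\label{duhamel}
q_t(x,y)=p_t(x-y)-\int_0^t\!\!\int_{B^c}p_{t-s}(x-x')V(x')q_s(x',y)\,dx'ds,\qquad y\notin B.
\end{equation}
Off $B$ we have $\frac12(\delta^4)''=V\delta^4$. Hence $\delta^4(\beta_s)e^{-\mathcal A_s}$ is a non-negative supermartingale for Brownian motion, and so is $e^{-\mathcal A_s}$. It follows that $\int q_t(x,y)\phi(y)\,dy\le\phi(x)$, and therefore
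\begin{equation}\label{excessive}
\int q_t(x,y)^2\phi(y)\,dy\le t^{-1/2}\phi(x).
\end{equation}

Fix $\eta>0$ and consider the equation
\[
w(x,t)=\int_0^t\!\!\int q_{t-s}(x,y)H(y,s)\,W(dy,ds),\qquad H=\tilde\sigma(u+w)-\tilde\sigma(u)+\mathbf 1_{\{\delta>\eta\}}(\tilde\sigma-\sigma)(u).
\]
The integrand $H$ is Lipschitz in $w$, and $H^2\le C_\eta(w^2+\phi)$. By \eqref{excessive}, Picard iteration in the norm $\sup_{x\notin B,\,t}\|w(x,t)\|_2/\sqrt{\phi(x)}$ gives a solution with $\E w(x,t)^2\le C_\eta\phi(x)$. In particular $w=H=0$ on $B$, and we set $Vw=0$ there.

Since $V\sqrt\phi$ is bounded off $B$, we may apply the stochastic Fubini theorem to \eqref{duhamel}. It shows that $\bar u=u+w$ satisfies, in the mild sense,
\begin{equation}\label{ubar}
L\bar u=-Vw+\big[\tilde\sigma(\bar u)+\mathbf 1_{\{\delta\le\eta\}}(\sigma-\tilde\sigma)(u)\big]\dot W,\qquad\bar u(\cdot,0)=u_0.
\end{equation}
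Put $\theta=Vw/\tilde\sigma(\bar u)$. Then
\[
\E\int_0^T\!\!\int\theta^2\,dx\,dt\le C_\eta\int_{B^c}\min(1,\delta^{-4})\,dx<\infty.
\]

Let $\tau$ be the first time $t$ at which $\int_0^t\!\int\theta^2$ reaches $n$, or $u(x,t)\notin I$ for some $x$ with $\delta(x)\le\eta$. Put $\tau=\infty$ if there is no such time. The stopped drift has bounded energy, so Girsanov's theorem \cite[Theorem 10.14]{DZ} gives a probability $\mathbb Q$ equivalent to $\mathbb P$ under which
\[
\widetilde W(dx,dt)=W(dx,dt)-\mathbf 1_{\{t\le\tau\}}\theta\,dx\,dt
\]
is a white noise. Realize $\tilde u$ under $\mathbb Q$ as the solution with coefficient $\tilde\sigma$ driven by $\widetilde W$.

Before $\tau$ the indicator term in \eqref{ubar} vanishes, so $\bar u$ solves the same equation as $\tilde u$. The quantity $\sup_x\E_{\mathbb Q}[\mathbf 1_{\{t\le\tau\}}|\bar u-\tilde u|^2(x,t)]$ is bounded because $\tilde\sigma$ is bounded, and Gronwall's lemma with kernel $(t-s)^{-1/2}$ shows that it is zero. Since $\bar u=u$ on $B$, we get $\tilde u=u$ on $B\times[0,T]$ almost surely on $\{\tau\ge T\}$.

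Let $E$ be a Borel set of $I$-valued functions on $B\times[0,T]$ that is null for the law of $\tilde u$. Then $\mathbb P(u|_{B\times[0,T]}\in E,\ \tau\ge T)=0$. Let $n\to\infty$ and then $\eta\to0$. By continuity, if $u$ takes values in $I$ on $B\times[0,T]$, it does so on $\{\delta\le\eta\}\times[0,T]$ for some $\eta>0$. Hence $E$ is null for the law of $u$. Exchanging $\sigma$ and $\tilde\sigma$ finishes the proof.
\end{proof}

\appendix
\section{Proof of Proposition \ref{generic}}\label{app}
\begin{proof}
The map $\Psi$ fails to be an immersion at $(\rho,v)$ exactly when, for some $(\alpha,\beta)\ne(0,0)$,
\begin{equation}\label{notimm}
\alpha jg^{(j)}(v)+\beta g^{(j+1)}(v)=0,\qquad j=1,\dots,k.
\end{equation}
It fails to be injective exactly when, for some $v,v'$ and $\rho>0$ with $(v',\rho)\ne(v,1)$,
\begin{equation}\label{notinj}
g^{(j)}(v')=\rho^jg^{(j)}(v),\qquad j=1,\dots,k.
\end{equation}

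(a) Let $g_q=g+2qe^{-v^2}$ and $J_q=(g_q',\dots,g_q^{(4)})$. By Hermite interpolation, for $v\ne v'$ the affine map $q\mapsto(J_q(v),J_q(v'))$ from $\R^{10}$ to $\R^8$ is onto. If \eqref{notimm} or \eqref{notinj} holds for $g_q$ with $k=4$, then one of the following systems has a solution:
\begin{itemize}
\item $J_q(v)=0$: four equations with one parameter $v$;
\item $g_q^{(j+1)}(v)=\alpha jg_q^{(j)}(v)$ for $j=1,2,3$: three equations with two parameters $(v,\alpha)$;
\item \eqref{notinj} with $v\ne v'$: four equations with three parameters $(v,v',\rho)$.
\end{itemize}
Each system has full rank in $q$. Its solutions, in $q$ and the parameters together, thus form a $C^1$ manifold of dimension at most $9$. The projection of such a manifold to $\R^{10}$ is a null set.

(b) Suppose that \eqref{notimm} holds for all $j\ge1$. Then all derivatives of $(\alpha s+\beta)g'(v+s)$ vanish at $s=0$, so this function is constant on $\R$. If $\alpha\ne0$ it has a zero, and $g'=0$. If $\alpha=0$, then $\sigma$ is an exponential, which is Lipschitz only if it is constant. Both cases are excluded.

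Suppose that \eqref{notinj} holds for all $j\ge1$. Then $g(v'+s)=g(v+\rho s)+c$ for all $s$. If $\rho\ne1$, the affine map $v'+s\mapsto v+\rho s$ has a fixed point, so $c=0$. Iterating the map or its inverse then shows that $g$ is constant. If $\rho=1$, the linear growth of $\sigma$ forces $c=0$, so $\sigma$ is periodic. Again both cases are excluded.

Now fix a compact interval. The sets on which $\Psi$ is an immersion are open, increase with $k$, and cover the interval. So one of them, say for $k_0$, contains it. For $k\ge k_0$, the triples $(v,v',\rho)$ that satisfy \eqref{notinj}, with $v,v'$ in the interval and $(v',\rho)\ne(v,1)$, form a compact set. Indeed, $\rho$ is bounded above and away from zero as in \eqref{twosided}, and an immersion is locally injective. These compact sets decrease with $k$ and have empty intersection, so they are empty for all large $k$.
\end{proof}

\end{document}
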